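# Below the concentration point: small values of the supremum of a class of sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider normalized sums of $n$ i.i.d. random variables, indexed by a countable class of bounded, centred functions with polynomially increasing covering numbers of exponent $L>1$. For $Cn^{-1/2L}\le v\le1$ we show that all these sums lie in $[-v,v]$ with probability at least $\exp(-Cv^{-2L})$. If $v\to0$ and $vn^{1/2L}\to\infty$, the logarithm of this probability differs from its Gaussian counterpart by $o(v^{-2L})$. For integer $L$ the order $n^{-1/2L}$ cannot be lowered, because the probability may then vanish.

## The problem

Take independent random variables $\xi_1,\dots,\xi_n$ with distribution $\mu$ on a space $(X,\mathcal X)$. Take also a countable class $\mathcal F$ of measurable functions with $|f|\le1$ and $\int f\,d\mu=0$. Write
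$$S_n(f)=\frac1{\sqrt n}\sum_{i=1}^nf(\xi_i),\qquad \|S_n\|=\sup_{f\in\mathcal F}|S_n(f)|.$$

Major [1] asks for a good estimate of the tail distribution of such a supremum at every level $v>0$. For classes with polynomially increasing covering numbers and variances at most $\sigma^2$, he finds the level above which the tail decreases fast. If $\sigma$ is not too small, it has order $\sigma\log^{1/2}(2/\sigma)$. His example shows that below this level $P(\|S_n\|>v)$ may exceed $1-\delta$ for any fixed $\delta>0$.

We ask about the missing $\delta$. **How small can $P(\|S_n\|\le v)$ be, and down to which level does the Gaussian model predict it correctly?**

The Gaussian model is the centred Gaussian process $G$ with $EG(f)G(g)=\int fg\,d\mu$. The central limit theorem does not answer the question, since these probabilities may be almost as small as $e^{-n}$.

## The classes of functions considered

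**Definition.** The class $\mathcal F$ has *polynomially increasing covering numbers* with parameter $D\ge1$ and exponent $L$ if the following holds. For every probability measure $\nu$ and every $0<\varepsilon\le1$, it can be covered by at most $D\varepsilon^{-L}$ balls of radius $\varepsilon$ in $L_1(\nu)$ with centres in $\mathcal F$.

We assume this throughout, with $L>1$. Positive constants $c,C,C_1,\dots$ depend only on $L$ and $D$. We write $1/2L$ for $1/(2L)$ and put $\gamma=\frac12-\frac1{2L}>0$.

By Haussler's theorem [3], the indicators of a class of sets of Vapnik–Červonenkis dimension at most $d$ satisfy the definition with $L=d$ and $D=e(d+1)(2e)^d$.

## An example that shows what to expect

The example of [1] consists of disjoint sets of equal measure. Here is an $L$-dimensional version of it.

**Example.** Let $L\ge2$ be an integer, $q$ a prime, and $\mu$ the uniform distribution on $X=\mathbb F_q^L$. Let $\mathcal F$ consist of the functions $1_A-1/q$, where $A$ is an affine hyperplane.

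Any $L+1$ points of a hyperplane are affinely dependent, so the Vapnik–Červonenkis dimension is at most $L$. Thus the exponent is $L$, and $D$ does not depend on $q$. The variances are less than $1/q$.

There are at most $2q^L$ hyperplanes. The number through one point exceeds the number through two points by $q^{L-1}$. Hence a signed measure $m$ of total mass zero satisfies $\sum_Am(A)^2=q^{L-1}\sum_xm(x)^2$, and
$$\max_Am(A)^2\ge\frac1{2q}\sum_xm(x)^2.$$
We use this in two ways.

1.) Choose $q$ with $2n\le q^L\le2^{L+1}n$, and let $m=n^{-1/2}(\sum_i\delta_{\xi_i}-n\mu)$. Then $\sum_xm(x)^2\ge1-nq^{-L}\ge\frac12$ for every sample, so
$$P\left(\|S_n\|\le\tfrac14n^{-1/2L}\right)=0.$$

2.) Given $v\le\frac14$, choose $q$ with $v^{-2}/16\le q\le v^{-2}/8$. In the Gaussian model $q^L\sum_xm(x)^2$ has the $\chi^2$ distribution with $q^L-1$ degrees of freedom. Therefore
$$P(\|G\|\le v)\le P\left(\chi^2_{q^L-1}\le q^L/4\right)\le e^{-cv^{-2L}}.$$

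So a general result must stop at the order $n^{-1/2L}$, and above it the natural size of $-\log P(\|S_n\|\le v)$ is $v^{-2L}$.

## The results

**Theorem.** *Let $\mathcal F$ be a countable class with $|f|\le1$ and $\int f\,d\mu=0$ for all $f\in\mathcal F$. Suppose that it has polynomially increasing covering numbers with exponent $L>1$ and parameter $D$. Then*
$$P(\|S_n\|\le v)\ge\exp(-C_2v^{-2L})\qquad\text{if }\ C_1n^{-1/2L}\le v\le1.$$

The main result compares this probability with the Gaussian one for each individual class.

**Sharpening of the Theorem.** *Under the same conditions and for the same $v$,*
$$\Big|\log P(\|S_n\|\le v)-\log P(\|G\|\le v)\Big|\le C_3\,v^{-2L}\left(v+(nv^{2L})^{-1/(20L)}\right).$$
*The resulting upper bound on $P(\|S_n\|\le v)$ also holds for $P(\sup_f|S_n(f)-y_f|\le v)$, with arbitrary numbers $y_f$.*

**Corollary.** *Suppose in addition that $\liminf_{v\to0}v^{2L}\,|\log P(\|G\|\le v)|>0$. Then*
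$$\frac{\log P(\|S_n\|\le v_n)}{\log P(\|G\|\le v_n)}\to1\qquad\text{whenever }v_n\to0\text{ and }v_nn^{1/2L}\to\infty.$$

For integer $L$ and Haussler's value of $D$, part 1.) of the Example shows that the range of $v$ in the two theorems is optimal up to a constant. Part 2.) and the Sharpening show that the order $v^{-2L}$ is optimal for $Cn^{-1/2L}\le v\le c\sigma$, even among classes with variances at most $\sigma^2$.

The Corollary applies, for instance, to half-spaces. Let $d\ge2$, and let $\mu$ have density $\mathrm{const}\cdot|x|^{-d-1}$ on $\{x\in\mathbb R^d:|x|>1\}$. Take the centred indicators of $A_s=\{x:\langle x,s\rangle>1\}$ with rational $s$, $|s|\le1$. Here $L=d$.

By Chentsov's construction [4], $G(1_{A_s}-\mu(A_s))+Z\mu(A_s)$ is a multiple of Lévy's Brownian motion, where $Z$ is an independent standard normal variable. That field stays in $[-2v,2v]$ on the unit ball with probability at most $e^{-cv^{-2d}}$ for small $v$, by [5]. Since $P(|Z|\le v)\ge cv$, the extra condition holds.

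## Preparations

**Gaussian measures.** Let $V$ be a centred Gaussian vector and $K$ a closed, symmetric convex set. We use three classical facts.

- Anderson's inequality [6]: $P(V\in y+K)\le P(V\in K)$.
- The Khatri–Šidák inequality [7]: $P(V\in K,\ |\langle a,V\rangle|\le w)\ge P(V\in K)\,P(|\langle a,V\rangle|\le w)$.
- Log-concavity: $\log P(V\in uK)$ is concave in $u>0$.

**Entropy.** We write $\operatorname{Ent}$ for Shannon entropy and $I(Q|P)$ for relative entropy.

An integer valued variable $Z$ with $E|Z|=\varepsilon$ satisfies
$$\operatorname{Ent}Z\le\log(1+\varepsilon)+\varepsilon\log(1+1/\varepsilon)+\min(1,\varepsilon)\le3\sqrt\varepsilon.$$
Indeed, the geometric law maximizes the entropy of $|Z|$, and the last term pays for the sign. The nearest integer $[x]$ to $x$ satisfies $|[x]|\le|2x|^p$ for $p\ge1$. Hence every real random variable $V$ satisfies
$$\operatorname{Ent}[V/w]\le3\,(2\|V\|_p/w)^{p/2}.\tag{1}$$

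Next, let $Q$ be carried by countably many disjoint cells $E_k$, and let $\mathcal E$ be the entropy of this partition under $Q$. The log-sum inequality gives $\sum_kQ(E_k)\log\frac1{P(E_k)}\le I(Q|P)+\mathcal E$. So any family of cells of total $Q$-measure at least $1-\varepsilon$ contains a cell with
$$-\log P(E_k)\le\frac{I(Q|P)+\mathcal E}{1-\varepsilon}.\tag{2}$$

**Finite models.** The Theorem and Proposition 2 below need only be proved for finite $\mathcal F$ and finite $X$.

A finite subclass has parameter $2^LD$, and the probabilities for increasing finite subclasses decrease to those for $\mathcal F$. For finite $\mathcal F$, divide $X$ into finitely many sets on which every $f$ oscillates by at most $\varepsilon$. Move the mass of each set to one of its points, centre the functions again, and divide them by $1+\varepsilon$. This multiplies the parameter by at most $2^L$.

As $\varepsilon\to0$, the new vectors $S_n$ and $G$ converge in distribution to the original ones. Our inequalities pass to the limit by the portmanteau theorem; in Proposition 2 one applies them at a level $v'>v$ and then lets $v'\downarrow v$.

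From now on $\mathcal F$ and $X$ are finite, and $\mu$ charges every point. For a signed measure $m$ we write $m(f)=\int f\,dm$ and $\|m\|=\max_f|m(f)|$. For $K\subset\mathbb R^{\mathcal F}$, the relation $m\in K$ means $(m(f))_f\in K$.

**Chains.** Given a probability measure $\nu$, choose $4^{-j}$-nets of $\mathcal F$ in $L_1(\nu)$ with at most $D4^{jL}$ elements, $j\ge0$. For large $j$ put $\pi_jf=f$, identifying functions that agree $\nu$-a.e. Going downwards, let $\pi_{j-1}f$ be a fixed nearest point to $\pi_jf$ in the next net, and put $\pi_{-1}f=0$.

The functions $\ell=\pi_jf-\pi_{j-1}f$ are the *links of level $j$*. There are at most $D4^{jL}$ of them, and
$$|\ell|\le2,\qquad\nu(\ell^2)\le8\cdot4^{-j},\qquad\nu(|f-\pi_jf|)\le2\cdot4^{-j}.$$

## The proof of the Theorem

In this section the functions need not be centred. We begin with random signs. The entropy method of Beck and Spencer [8], in Matoušek's form [9], constructs a good choice of signs. We arrange its steps so that together they generate uniformly distributed signs.

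**Lemma 1.** *Let $z_1,\dots,z_r\in X$, and let $\varepsilon_i$ be independent uniform signs. If $t\ge C_4r^\gamma$, then*
$$P\Big(\Big\|\sum_i\varepsilon_i\delta_{z_i}\Big\|\le t\Big)\ge\exp\big(-C_5(r/t^2)^L\big).$$

*Proof.* We use induction on $r$. The claim is trivial if $t\ge r$, so let $t<r$. Put $h=(r/t^2)^L$ and $\beta=(3/4)^\gamma$. Then $r^{-L}\le h\le C_4^{-2L}r$ and $r>C_4$.

Take chains for the empirical measure of the points $z_i$. Put $x_j=2^jt/\sqrt r$ and $w_j=ct\min(x_j,1/x_j)^{1/2}$, with $c$ so small that $\sum_jw_j\le(1-\beta)t$. Let $\Lambda(\varepsilon)$ be the list of the integers $[\sum_i\varepsilon_i\ell(z_i)/w_j]$, over all $j$ and all links $\ell$ of level $j$.

By Khintchine's inequality, $\sum_i\varepsilon_i\ell(z_i)$ has $L_p$-norm at most $C\sqrt{pr}\,2^{-j}$. Apply (1) with $p=2$ if $x_j\le1$ and with $p=12L$ otherwise. Since $4^{jL}=hx_j^{2L}$, we get
$$\operatorname{Ent}\Lambda\le Ch\Big(\sum_{x_j\le1}x_j^{2L-3/2}+\sum_{x_j>1}x_j^{-L}\Big)\le C_0h.$$

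Let $\varepsilon',\varepsilon''$ be independent uniform sign vectors, and put $\chi=(\varepsilon'-\varepsilon'')/2$. By Jensen's inequality, $\Lambda(\varepsilon')=\Lambda(\varepsilon'')$ with probability at least $e^{-C_0h}$. On this event $\|\sum_i\chi_i\delta_{z_i}\|\le(1-\beta)t$.

The probability that $\chi$ has more than $3r/4$ zeros is at most $e^{-r/8}$. If $C_4$ is large, then
$$e^{-C_0h}-e^{-r/8}\ge e^{-C_0h}(1-e^{-r/16})\ge e^{-(C_0+1)h}.$$

Replace the zeros of $\chi$ by new independent signs. The resulting sign vector is uniformly distributed. If there are at most $3r/4$ zeros, the induction hypothesis shows that the new signs contribute at most $\beta t$ with conditional probability at least $\exp(-\frac34C_5h)$. So $C_5=4(C_0+1)$ works. ∎

We now pass to arbitrary independent variables. The statement about the marginals will be needed at the end of the paper.

**Proposition 1.** *Let $\rho_1,\dots,\rho_n$ be probability measures on $X$ with $\sum_i(1-\rho_i(\{x_i\}))\le r$ for some points $x_i$ and some $r\ge1$. Let $C_6r^\gamma\le t\le r$. Then there is a probability measure $Q$ on $X^n$ with marginals $\rho_1,\dots,\rho_n$ such that*
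$$Q\le e^{C(r/t^2)^L}\rho_1\times\dots\times\rho_n,\qquad \Big\|\sum_i(\delta_{z_i}-\rho_i)\Big\|\le t\quad\text{for $Q$-almost all }z.$$

*Proof.* Work on $\{1,\dots,n\}\times X$, and add to the class the function $f_*(i,z)=1_{\{z\ne x_i\}}$. The parameter becomes at most $D+1$.

For each $i$ take $2^J$ independent points with distribution $\delta_i\times\rho_i$, and let them play a knock-out tournament decided by fair coins. The $n$ winners have joint distribution $\rho_1\times\dots\times\rho_n$. When $2^j$ players remain in each tournament, let $M_j$ give mass $2^{-j}$ to each of them. Then
$$M_{j-1}-M_j=2^{-j}\sum_{\text{matches }(z,z')}\pm(\delta_z-\delta_{z'}).$$

Consider the requirements
$$\|M_J-EM_J\|\le t/2,\qquad\|M_{j-1}-M_j\|\le c2^{-j/4}t\quad(j=J,\dots,1),$$
where $c\sum_{j\ge1}2^{-j/4}=\frac12$. The first has probability tending to 1 as $J\to\infty$.

If the requirements have been met up to the formation of $M_j$, then $M_j(f_*)\le r+t\le2r$. So at most $2^{j+1}r$ of the next matches have $z\ne z'$. The functions $(f(z)-f(z'))/2$ satisfy the same covering condition, as one sees by averaging the two marginals of a measure on pairs. Apply Lemma 1 to them at level $c2^{3j/4-1}t$. It shows that the next requirement has conditional probability at least $\exp(-C2^{-jL/2}(r/t^2)^L)$.

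Now change the experiment. Condition the initial points on the first requirement, and in each round choose the signs uniformly among those meeting the current requirement. The new experiment has density at most $(1+o(1))e^{C(r/t^2)^L}$ with respect to the old one.

The admissible sign vectors in each round form a symmetric set. Hence $M_0$ has conditional mean $M_J$ given the initial points, and the distribution of the $i$-th winner tends to $\rho_i$ as $J\to\infty$. Any limit point of the joint laws of the winners can be taken as $Q$. ∎

The Theorem follows by taking $\rho_i=\mu$, $r=n$ and $t=v\sqrt n$.

Let $N_\lambda$ be the Poisson process with intensity $\lambda$ on $X$. Let $W_\lambda$ be the white noise, whose masses $W_\lambda(\{x\})$ are independent centred normal variables with variances $\lambda(\{x\})$. If $\lambda(X)\le r$, then
$$P(\|N_\lambda-\lambda\|\le t)\ge e^{-C(r/t^2)^L},\qquad P(\|W_\lambda\|\le t)\ge e^{-C(r/t^2)^L}.\tag{3}$$
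The first bound holds for $r,t$ as in Proposition 1, and the second for all $t>0$.

For the first, adjoin a point $o$ where all functions vanish, take $\rho_i=\lambda/n+(1-\lambda(X)/n)\delta_o$, and let $n\to\infty$. For the second, apply the first to $k\lambda$ at level $\sqrt k\,t$, and let $k\to\infty$. In particular,
$$\varphi(v):=-\log P(\|G\|\le v)\le Cv^{-2L}.$$

## The plan of the proof of the Sharpening

Put
$$H=v^{-2L},\qquad t=v\sqrt n,\qquad B=[-t,t]^{\mathcal F},\qquad T_k=\sum_{i\le k}\delta_{\xi_i}.$$

**Proposition 2.** *There is a constant $\eta_0=\eta_0(L,D)>0$ such that, if $v<\eta\le\eta_0$ and $H\le\eta^{20L}n$, then*

*(a) $P(T_n\in y+B)\le\exp\big(-\varphi((1+4\eta)v)+C\eta H\big)$ for every $y$;*

*(b) $P(T_n\in(1+C\eta)B)\ge\exp\big(-\varphi(v)-C\eta H\big)$.*

This implies the Sharpening. Put $\eta=2\max(v,(nv^{2L})^{-1/(20L)})$. If $\eta$ exceeds a small constant, the claim follows from the Theorem and $\varphi(v)\le CH$.

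Otherwise Proposition 2 applies at all levels in $[v/2,v]$. Use (a) at $v$ and (b) at $v/(1+C\eta)$. The function $\varphi$ is convex, nonnegative and nonincreasing, so
$$\varphi(u)-\varphi((1+\varepsilon)u)\le2\varepsilon\varphi(u/2)\le C\varepsilon u^{-2L}.$$
The changes of level therefore cost only $C\eta H$.

We fix the conditions of Proposition 2 for the rest of the proof. The constants $C$ do not depend on $\eta_0$, which is chosen last. We have
$$\eta H\ge1/v,\qquad t\ge\eta^{-10}n^\gamma,\qquad\sqrt{nH}\le\eta^{10}n,\qquad 1/n\le\eta^{20}.$$

Apply Proposition 1 and (3) with $r=\eta^{2+1/L}n\ge\eta^3n$ at level $\eta t$. This gives the following statement.

**(∗)** *Each of the following lies in $\eta B$ with probability at least $e^{-C\eta H}$: the sum $T_k$ if $k\le\eta^3n$, and the processes $N_\lambda-\lambda$ and $W_\lambda$ if $\lambda(X)\le\eta^3n$. If $\sum_i(1-\rho_i(\{x_i\}))\le\eta^3n$, the conclusion of Proposition 1 holds at level $\eta t$ with the factor $e^{C\eta H}$.*

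Take chains with respect to $\mu$. Let $j_0$ be the first index with $2^{-j_0}\le\eta^2v$, so that $4^{j_0L}\le C\eta^{-4L}H$. The *coarse part* of a signed measure $m$ is the vector $m^0=(m(\pi_{j_0}f))_{f\in\mathcal F}$. Define
$$w_j=\eta^2t\,2^{-(j_0-j)(L-1)/2}\quad(j\le j_0),\qquad w_j=\tfrac13\eta t\,2^{-(j-j_0)/2}\quad(j>j_0).$$
For $j>j_0$ we have $\sqrt n\,2^{-j}/w_j\le3\eta2^{-(j-j_0)/2}$. Hence
$$\sum_{j>j_0}w_j\le\eta t,\qquad\sum_{j>j_0}4^{jL}\big(\sqrt n\,2^{-j}/w_j\big)^{6L}\le C\eta H.\tag{4}$$

We first compare the coarse parts of the Poisson and Gaussian models, letting the centre of the ball be arbitrary. This gives (a). For (b) we must also restore the fine links and bring the centre back to the origin.

## Comparison of concentration functions

Put $\operatorname{Con}(V,K)=\sup_yP(V\in y+K)$. For independent $V,V'$ and compact $K,K'$,
$$\operatorname{Con}(V,K)\,P(V'\in K')\le\operatorname{Con}(V+V',K+K')\le\operatorname{Con}(V,K+K').\tag{5}$$

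The supremum over $y$ allows Lindeberg's replacement argument to give a *relative* error that does not depend on the dimension.

**Lemma 2.** *Let $Y$ be a centred compound Poisson vector in $\mathbb R^m$ with a finitely supported Lévy measure $\kappa$. Let $Y'$ be the centred Gaussian vector with the same covariance, and let $Z$ be an independent standard Gaussian vector. For every Borel set $K$, each of the numbers $\operatorname{Con}(Y+Z,K)$ and $\operatorname{Con}(Y'+Z,K)$ is at most $\exp(2\int|x|^3d\kappa)$ times the other.*

*Proof.* Embed $Y$ and $Y'$ at time 1 in independent Lévy processes, and put
$$F_\tau(y)=P(y+Y_\tau+Y'_{1-\tau}+Z\in K),\qquad M(\tau)=\sup_yF_\tau(y).$$
The function $F_\tau$ is the convolution of a bounded nonnegative function with the standard normal density. So it is entire, and $|F_\tau(y+iz)|\le e^{|z|^2/2}F_\tau(y)$ for real $y,z$. Cauchy's estimate on the unit circle bounds its third derivative in any unit direction by $6\sqrt e\,M(\tau)$.

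The generators of the two processes give
$$\frac{\partial F_\tau}{\partial\tau}(y)=\int\Big(F_\tau(y+x)-F_\tau(y)-\partial_xF_\tau(y)-\tfrac12\partial_x^2F_\tau(y)\Big)\kappa(dx),$$
where $\partial_x$ is the derivative along the vector $x$. By Taylor's formula this is at most $\sqrt e\,M(\tau)\int|x|^3d\kappa$ in absolute value. Gronwall's inequality, applied to $M$ in both directions, completes the proof. ∎

**Lemma 3.** *Let $0<s\le n$, and let $U,U'$ be the vectors $N_{s\mu}^0$ and $W_{s\mu}^0$, in either order. For every compact $K\subset\mathbb R^{\mathcal F}$,*
$$\operatorname{Con}(U,K)\le e^{C\eta H}\operatorname{Con}(U',K+2\eta B).$$

*Proof.* There are $m\le C\eta^{-4L}H$ links of levels $j\le j_0$. Let $\Xi(x)\in\mathbb R^m$ have the coordinates $\ell(x)/w_j$. Define $A:\mathbb R^m\to\mathbb R^{\mathcal F}$ by letting $(Az)_f$ be the sum of $w_jz_\ell$ over the links of $f$ of levels $j\le j_0$. Then $A\Xi(x)=\delta_x^0$.

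Since $\|Az\|_\infty\le C\eta^2t\|z\|_\infty$, a standard Gaussian vector $Z$ in $\mathbb R^m$ satisfies
$$P(AZ\in\eta B)\ge P(|Z_1|\le c/\eta)^m\ge e^{-C\eta H}.$$
Also, because $L>1$,
$$n\int|\Xi|^2d\mu\le Cn\sum_{j\le j_0}4^{j(L-1)}w_j^{-2}\le C\eta^{-4L}H=:\Gamma.$$
Let $X_2=\{x:|\Xi(x)|^2>\Gamma/(\eta^3n)\}$ and $X_1=X\setminus X_2$. Then $\mu(X_2)\le\eta^3$, and
$$n\int_{X_1}|\Xi|^3d\mu\le\Gamma^{3/2}(\eta^3n)^{-1/2}\le C\eta^{4L-3/2}H\le C\eta H.$$

Write $U=U_1+U_2$ and $U'=U_1'+U_2'$ for the independent centred contributions of $X_1$ and $X_2$. Then
$$\begin{aligned}\operatorname{Con}(U,K)\le\operatorname{Con}(U_1,K)&\le e^{C\eta H}\operatorname{Con}(U_1+AZ,K+\eta B)\\&\le e^{C\eta H}\operatorname{Con}(U_1'+AZ,K+\eta B)\\&\le e^{C\eta H}\operatorname{Con}(U_1',K+\eta B)\le e^{C\eta H}\operatorname{Con}(U',K+2\eta B).\end{aligned}$$
The second line is Lemma 2, applied to the image of $s\mu|_{X_1}$ under $\Xi$ and to each of the sets $A^{-1}(y+K+\eta B)$. The other steps use (5), and the last one also uses (∗). ∎

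*Proof of Proposition 2 (a).* The number of points of $N_{n\mu}$ lies in $[n,n+\eta^3n]$ with probability at least $\frac14$. Apply (∗) to the points after the first $n$, then Lemma 3 and Anderson's inequality. This gives
$$P(T_n\in y+B)\le e^{C\eta H}\operatorname{Con}\big(N^0_{n\mu},(1+\eta)B\big)\le e^{C\eta H}P\big(W_{n\mu}^0\in(1+3\eta)B\big).$$

Now impose in addition $|W_{n\mu}(\ell)|\le w_j$ for all links of levels $j>j_0$. Each such condition has probability at least $\exp(-C(\sqrt n\,2^{-j}/w_j)^{6L})$. By the Khatri–Šidák inequality and (4), together they reduce the last probability by a factor of at most $e^{C\eta H}$. On the resulting event $\|W_{n\mu}\|\le(1+4\eta)t$. Finally, $(W_{n\mu}(f))_f$ has the law of $\sqrt n\,G$. ∎

## Conditioning without losing control of the fine links

Conditioning on an event of probability $e^{-H}$ might destroy all estimates on the fine links. We prevent this by choosing both the event and the intensity through an extremal problem. Let $P_\lambda$ denote the law of $N_\lambda$.

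**Lemma 4.** *Let $0<s\le n$, let $K$ be compact, and suppose $\operatorname{Con}(N^0_{s\mu},K)\ge e^{-h}$. Then there are a vector $y_0$ and a law $Q$ of a random counting measure $N$, carried by $E=\{N^0\in y_0+K\}$, with the following properties.*

1. *Its mean $\bar\lambda$ satisfies $\bar\lambda\le s\mu$ and $s-\bar\lambda(X)\le3\sqrt{nh}$.*
2. *$I(Q|P_{\bar\lambda})\le h$.*
3. *$E_Q\exp(N(g)-\bar\lambda(g))\le\exp(4n\mu(g^2))$ whenever $|g|\le1$.*
4. *For $\Delta\subset X^k$, the expected number of ordered $k$-tuples of distinct particles of $N$ that lie in $\Delta$ is at most $n^k\mu^k(\Delta)$.*

*Proof.* Maximize
$$\log P(N^0_{bs\mu}\in y+K)-s\int(1-b)^2d\mu$$
over vectors $y$ and functions $b:X\to[0,1]$. This expression is upper semicontinuous and tends to $-\infty$ as $|y|\to\infty$, uniformly in $b$. So it has a maximum, at some $(y_0,b)$, and the maximum is at least $-h$.

Put $\lambda=bs\mu$ and $Q=P_\lambda(\,\cdot\mid E)$. Then $I(Q|P_\lambda)\le h$ and $s\int(1-b)^2d\mu\le h$.

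Let $\psi>-1$ and $b'=b(1+\psi)$. By (5), replacing $b'$ with $\min(b',1)$ cannot decrease the concentration function. It cannot increase the subtracted integral either. Maximality therefore gives
$$P_{(1+\psi)\lambda}(E)\le P_\lambda(E)\exp\Big(s\int\big((1-b')^2-(1-b)^2\big)d\mu\Big).$$
The density of $P_{(1+\psi)\lambda}$ with respect to $P_\lambda$ is $e^{-\lambda(\psi)}\prod_x(1+\psi(x))^{N(\{x\})}$. Hence
$$E_Q\prod_x(1+\psi(x))^{N(\{x\})}\le\exp\Big(s\int(\bar b\psi+\psi^2)\,d\mu\Big),\qquad\bar b=b(2b-1).\tag{6}$$

Equality holds at $\psi=0$, so the first derivatives of the two sides agree there. This means $\bar\lambda=\bar bs\mu$; in particular $\bar b\ge0$. Since $0\le1-\bar b=(1-b)(1+2b)\le3(1-b)$, the Cauchy–Schwarz inequality gives 1.

The logarithm of $dP_{\bar\lambda}/dP_\lambda$ is affine in $N$ on the support of $P_{\bar\lambda}$, which carries $Q$. As $Q$ and $P_{\bar\lambda}$ have the same mean,
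$$I(Q|P_\lambda)=I(Q|P_{\bar\lambda})+I(P_{\bar\lambda}|P_\lambda),$$
and 2 follows. For 3, put $\psi=e^g-1$ in (6), and use $\psi\le g+g^2$ and $\psi^2\le3g^2$.

By Mecke's formula for the Poisson process, the expectation in 4 equals
$$\int_\Delta\frac{P(N_\lambda+\delta_{x_1}+\dots+\delta_{x_k}\in E)}{P(N_\lambda\in E)}\,\lambda^k(dx).$$
The integrand is at most 1, because $y_0$ is an optimal centre for $\lambda$. ∎

We can now find a ball of almost the right probability whose centre is close to the origin *in one prescribed direction*.

**Lemma 5.** *For every $a\in\mathbb R^{\mathcal F}$ with $\sum_f|a_f|\le1$, there is a vector $y_a$ such that $|\langle a,y_a\rangle|\le4\eta t$ and*
$$P\big(T_n\in y_a+(1+C\eta)B\big)\ge e^{-\varphi(v)-C\eta H}.$$

*Proof.* **The coarse part.** Put $s=(1-\eta^4)n$ and
$$K_a=B\cap\{z:|\langle a,z\rangle|\le\eta t\},\qquad K=K_a+2\eta B.$$
The variance of $\langle a,W^0_{s\mu}\rangle$ is at most $n$. The Khatri–Šidák inequality gives $P(W^0_{s\mu}\in K_a)\ge c\eta v\,e^{-\varphi(v)}$, and $c\eta v\ge e^{-C/v}\ge e^{-C\eta H}$. By Lemma 3, we may apply Lemma 4 to $K$ with $h=\varphi(v)+C\eta H\le CH$.

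Work under the resulting law $Q$, and put $V=N-\bar\lambda$. Then $V^0\in u+K$ with $u=y_0-\bar\lambda^0$. Since $EV^0=0$ and $K$ is symmetric and convex, $u\in K$. Thus $|\langle a,u\rangle|\le3\eta t$.

It remains to handle $R=(V(f-\pi_{j_0}f))_f$. Property 3 implies
$$E_Q\exp\frac{|V(g)|}{2+\sqrt{n\mu(g^2)}}\le2e^4\qquad\text{if }|g|\le2.\tag{7}$$
Let $j_1$ be the first index with $4^{-j_1}\le1/n$; then $j_1\ge j_0$. Put $j_2=10j_1$.

**The irregular part.** Consider the functions $g=f-\pi_{j_2}f$, which satisfy $\mu(|g|)\le2n^{-10}$. Put $k=\lceil4L\rceil$. Let $\Delta\subset X^k$ consist of the tuples for which some such $g$ has $|g|>n^{-2}$ at all $k$ coordinates.

Take $n^7$ independent points with distribution $\mu$, and fix $k$ of their indices. By Markov's inequality, with probability at least $\frac12\mu^k(\Delta)$ some $g$ has $|g|>n^{-2}$ at these $k$ points and $|g|\le\frac12n^{-2}$ at all the others.

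Functions belonging to different sets of indices are more than $\frac12n^{-9}$ apart in $L_1$ of the empirical measure. They are differences of elements of $\mathcal F$, so there are at most $Cn^{18L}$ of them. Taking expectations, we get
$$\binom{n^7}{k}\mu^k(\Delta)\le Cn^{18L},\qquad\text{hence}\qquad n^k\mu^k(\Delta)\le C/n.$$

By property 4, with $Q$-probability at least $1-C/n$ no $k$-tuple of particles lies in $\Delta$ and $N(X)\le n^2$. Then $|V(f-\pi_{j_2}f)|\le2k+2$ for all $f$.

There are at most $Cn^{10L}$ functions $\pi_{j_2}f-\pi_{j_1}f$, and for them the denominator in (7) is bounded. A union bound now shows that, with $Q$-probability at least $1-C/n$,
$$\max_f|V(f-\pi_{j_1}f)|\le C\log n\le C\eta t.\tag{8}$$

**The intermediate links.** For $g=\sum_fa_f(f-\pi_{j_0}f)$ the denominator in (7) is at most $C\eta^2t$. So $|\langle a,R\rangle|\le\eta t$ with probability at least $1-C\eta$. Call a configuration in $E$ *good* if this inequality and (8) both hold.

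Partition the good configurations according to the integers $[V(\ell)/w_j]$, for the links of levels $j_0<j\le j_1$. Let the rest of $E$ form one more cell. For these links (7) gives $\|V(\ell)\|_{12L}\le C\sqrt n\,2^{-j}$. By (1) and (4), the entropy of the partition is at most $C\eta H$.

By (2) and property 2, some good cell has $P_{\bar\lambda}$-probability at least $e^{-\varphi(v)-C\eta H}$. Let $z$ be a value of $R$ on this cell. Throughout the cell $R\in z+C\eta B$. Hence $y_a=u+z$ satisfies $|\langle a,y_a\rangle|\le4\eta t$ and
$$P\big(N_{\bar\lambda}-\bar\lambda\in y_a+(1+C\eta)B\big)\ge e^{-\varphi(v)-C\eta H}.$$

**Return to the original sample.** Add an independent centred Poisson process with intensity $s\mu-\bar\lambda$. This intensity has total mass at most $3\sqrt{nh}\le\eta^3n$, so (∗) applies. Since $\mu(f)=0$, the last estimate holds for $N_{s\mu}$, with a larger $C$.

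The number of points of $N_{s\mu}$ falls outside $[n-2\eta^4n,n]$ with probability at most $2e^{-c\eta^8n}\le2e^{-c\eta^{-12}H}$. For small $\eta_0$ this is less than half of our lower bound. So the estimate holds, up to a factor 2, for some $T_{n'}$ with $n'$ in this interval. Finally, apply (∗) to the remaining $n-n'$ terms. ∎

## Moving the centre to the origin

*Proof of Proposition 2 (b).* The convex hull of the vectors $y_a$ meets $5\eta B$. Otherwise a separating functional $a$ with $\sum_f|a_f|=1$ would be at least $5\eta t$ on this hull, which is false at $y_a$.

So there are centres $y_1,\dots,y_k$ from Lemma 5 and convex weights $\theta_l$ with $\sum_l\theta_ly_l\in5\eta B$. Write $K=(1+C\eta)B$ and $h=\varphi(v)+C\eta H$ for the set and the exponent in that lemma. Let $Q_l$ be the law of the sample conditioned on $T_n\in y_l+K$. Then $I(Q_l|\mu^n)\le h$.

We construct an array $\omega=(\xi,\xi^1,\dots,\xi^k)$, with $\xi\sim\mu^n$ and $\xi^l\sim Q_l$, one coordinate at a time. Let $g_i^l$ be the conditional $\mu$-density under $Q_l$ of the $i$-th coordinate, given $\xi_1^l,\dots,\xi_{i-1}^l$. Given the past, draw $\xi_i$ from $\mu$, and draw each $\xi_i^l$ from $g_i^l\mu$, maximally coupled with $\xi_i$. Put
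$$\rho_i=\sum_l\theta_l\delta_{\xi_i^l},\qquad g_i=\sum_l\theta_lg_i^l.$$

The conditional mean of $\rho_i$ given the past is $g_i\mu$. By convexity of $K$, we always have $\sum_i\rho_i\in K+5\eta B$. The chain rule gives $\sum_iE\,I(g_i^l\mu|\mu)\le h$ for every $l$. Convexity of relative entropy, together with the Pinsker and Cauchy–Schwarz inequalities, then gives
$$\sum_iE\,I(g_i\mu|\mu)\le h,\qquad E\sum_i\big(1-\rho_i(\{\xi_i\})\big)\le\sqrt{nh}\le\eta^4n.\tag{9}$$

With probability at least $1-\eta$ the second sum is at most $\eta^3n$. For such $\omega$, draw $\zeta=(\zeta_1,\dots,\zeta_n)$ from the measure supplied by (∗) for $\rho_1,\dots,\rho_n$. For the other $\omega$, draw it from $\rho_1\times\dots\times\rho_n$. Thus
$$\sum_i\delta_{\zeta_i}\in K+6\eta B\quad\text{with probability at least }1-\eta.\tag{10}$$

It remains to bound the relative entropy of $\zeta$. The joint law $\tilde P$ of $(\omega,\zeta)$ satisfies $\tilde P(\omega,z)\le e^{C\eta H}P(\omega)\prod_i\rho_i(\{z_i\})$. With the convention $0/0=0$, define
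$$M(\omega,z)=P(\omega)\prod_i\frac{\rho_i(\{z_i\})}{g_i(z_i)}.$$
Successive conditioning shows that $\sum_\omega M(\omega,z)\le\mu^n(\{z\})$. By the log-sum inequality,
$$I(\text{law of }\zeta\,|\,\mu^n)\le\tilde E\log\frac{\tilde P}{M}\le C\eta H+\sum_i\tilde E\log g_i(\zeta_i).$$

Given $\omega$, the variable $\zeta_i$ has distribution *exactly* $\rho_i$. Hence
$$\tilde E\log g_i(\zeta_i)=E\int\log g_i\,d\rho_i=E\,I(g_i\mu|\mu).$$
By (9), the relative entropy of $\zeta$ is at most $h+C\eta H$. Apply (2) to the event in (10) and its complement. We obtain
$$P(T_n\in K+6\eta B)\ge e^{-\varphi(v)-C\eta H}.$$
This proves Proposition 2, and with it the Sharpening. The Corollary is an immediate consequence. ∎

## Remarks on earlier work and on the method

The Gaussian bound $\varphi(v)\le Cv^{-2L}$ is due to Talagrand; see [10]. For set systems, Matoušek [9] proved the discrepancy bound of order $n^\gamma$. By repeated halving as in [11], it yields the *existence* of point sets whose normalized error has order $n^{-1/2L}$. The proof of our Theorem uses the same two devices, and adds a bound of the right order for the probability that a random sample is this good, at this level and at the larger ones.

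The model for the Sharpening is Mogul'skii's theorem [12] that small deviations of a real random walk have the same logarithmic asymptotics as those of Brownian motion. For general classes of functions, the only earlier route we know is strong approximation, as in [13]. It works only while the exceptional probability of the coupling is smaller than the probability being estimated. When the latter is about $e^{-v^{-2L}}$, even a bound $e^{-c\sqrt n\,x}$ for an error of size $x$ would reach only $v\gg n^{-1/(4L+2)}$. The Corollary holds for $v\gg n^{-1/2L}$.

The treatment of the irregular part through tuples of bounded length follows Major [2]. It suits this problem because it needs only property 4 of Lemma 4, and so survives the conditioning. The sequential coupling in the last proof is Marton's [14]. The convexity of entropy under coordinatewise mixing appears in the work of Gozlan, Roberto, Samson and Tetali [15]. We have not seen Lemmas 2 and 4 elsewhere.

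Some questions are not settled here. Our proofs use $L>1$, and the range of $v$ is shown to be optimal only for integer $L$. The exponent $1/(20L)$ is not claimed to be best possible. Nor do we claim that the estimates are sharp in the logarithmic window between $\sigma$ and the level found in [1].
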